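# SIGNED ROOTS FOR WEIGHTED χ²

Claude

*Autonomous unpublished manuscript*

*Abstract:* A weighted non-central χ² variable is compared with a single χ² variate at points where the two have the same Chernoff exponent. The comparison loses no constant and needs no condition on the weights: the signed likelihood root always lies, in stochastic order, between that of $\chi^2_1$ and a standard normal variable. For central forms it decreases as the weights become less balanced. Hence the Chernoff exponent fixes the normal score of every quantile, in any dimension, to within a best possible constant of about 0.504. The exact order of the error in high dimension is also found. As an illustration, we bound the risk of thresholding for a quadratic functional with arbitrary weights.

*Key words and phrases:* Chernoff bound, noncentral χ², quadratic functional, signed likelihood root, stochastic order, thresholding.

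## 1. Introduction

Let $y_k\sim N(\theta_k,1)$, $k=1,\dots,d$, be independent, and let

$$X=\sum_{k=1}^d\alpha_ky_k^2,\qquad \alpha_1\ge\dots\ge\alpha_d>0. \tag{1.1}$$

To estimate $\rho_\alpha=\sum\alpha_k\theta_k^2$ by thresholding, one needs the tails of $X$. Johnstone (2001) controls them by comparison with a single χ² variate, at the cost of an absolute constant and of the imbalance $\bar\alpha=\alpha_1/\alpha_d$. We ask whether there is a scale on which such a comparison costs nothing, and on which imbalance always acts in the same direction.

Matching means does not provide one. Székely and Bakirov (2003) showed that, for central forms of given mean, the extremal weights change with the point at which the tail is evaluated. We match Chernoff exponents instead. Put $K(t)=\log Ee^{tX}$ and

$$r(x)=\operatorname{sign}(x-EX)\Big[2\sup_t\{tx-K(t)\}\Big]^{1/2},\qquad S_X=r(X). \tag{1.2}$$

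Thus $S_X$ is the signed likelihood root in the exponential family generated by $X$. Write $S_m$ for $S_X$ when $X\sim\chi^2_m$, in which case $r^2(x)=x-m-m\log(x/m)$. Let $\tilde\Phi=1-\Phi$. We show that, for all $d,\alpha,\theta$ and $x$,

$$P\{S_1>r(x)\}\ \le\ P(X>x)\ \le\ \tilde\Phi(r(x)). \tag{1.3}$$

The left side is attained by $\chi_1^2$, and the right side is approached by $\chi^2_d$ as $d\to\infty$. For example, at $r(x)=2$ the tail lies between 0.0084 and 0.0228, while Chernoff's bound is 0.135. At $r(x)=5$ it lies between $5.9\times10^{-8}$ and $2.9\times10^{-7}$.

The deviation inequalities in common use for (1.1), such as those of Laurent and Massart (2000), Bechar (2009) and Gallagher, Aslett, Steinsaltz and Christ (2019), are relaxations of Chernoff's bound $e^{-r^2/2}$. So (1.3) improves each of them in the upper tail. The root $r$ is also the basis of the saddlepoint formulas of Lugannani and Rice (1980) and Barndorff-Nielsen (1986), applied to quadratic forms by Kuonen (1999), but these are approximations and not bounds. Exact inequalities in $r$ are known for some families with explicit densities; see Zubkov and Serov (2013) for the binomial. The closest work is Harremoës (2016), which contains the upper bound in (1.3) for gamma and inverse Gaussian laws, and shows that $S_m$ increases stochastically with $m$. His argument uses the fact that the saddlepoint density is exact, up to normalization, for these laws. That property is lost with unequal weights or with non-centrality.

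Section 2 proves the comparison, and also allows weights of either sign. Section 3 converts it to bounds on normal scores and determines the cost of imbalance. Section 4 returns to thresholding.

## 2. Comparison Bound for Signed Roots

Throughout, $Z,Z_0,Z_1,\dots$ are independent $N(0,1)$ variables, and $\preceq$ denotes stochastic order. A *quadratic polynomial* is a non-constant variable

$$X=\text{const}+\sum_{k=1}^d(\alpha_kZ_k^2+b_kZ_k),\qquad \alpha_k,b_k\in\mathbb R. \tag{2.1}$$

Every non-constant polynomial of degree at most two in a Gaussian vector has this form, and (1.1) corresponds to $b_k=2\alpha_k\theta_k$. Call $X$ *central* if $\alpha_kb_k=0$ for all $k$. Since $X$ has a density and $K$ has open domain, $r$ is an increasing homeomorphism from the interior of the support of $X$ onto $\mathbb R$. Elsewhere $r=\pm\infty$. Shifts and positive changes of scale leave $S_X$ unchanged, and $S_{-X}=-S_X$.

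**Theorem 2.1.** (i) *If $X$ is as in (1.1) and the largest weight occurs at least $m$ times, then*

$$S_m\preceq S_X\preceq Z.$$

(ii) *For every quadratic polynomial, $S_1\preceq S_X\preceq -S_1$.*

(iii) *Let $X=\sum_1^d\alpha_kZ_k^2$ and $Y=\sum_1^d\beta_kZ_k^2$, where $\alpha_k$, $\beta_k$ and $\alpha_k/\beta_k$ are positive and non-increasing in $k$. Then $S_X\preceq S_Y$. In particular, $S_X\preceq S_d$.*

All three parts come from one sign change criterion. Associate with (2.1) the finite measure

$$\tau_X(da)=\frac12\sum_k\Big[\,|a|\,1\{a\text{ lies between }0\text{ and }2\alpha_k\}\,da+b_k^2\,\delta_{2\alpha_k}(da)\Big].$$

Its mass is $\frac12\operatorname{Var}X$, and its support is a compact interval containing 0, possibly $\{0\}$. After centering, the $k$th term of (2.1) has cumulant generating function

$$-\alpha_kt-\tfrac12\log(1-2\alpha_kt)+\frac{b_k^2t^2}{2(1-2\alpha_kt)}.$$

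Hence, when $EX=0$,

$$K(t)=t^2\int\frac{\tau_X(da)}{1-ta} \tag{2.2}$$

if $ta<1$ throughout the support of $\tau_X$, and $K(t)=\infty$ otherwise.

**Proposition 2.2.** *Let $X$ and $Y$ be quadratic polynomials, at least one of them central. Suppose that for every $c>0$ there is a point $a_0$ such that*

$$\tau_{cY}-\tau_X\ge0\ \text{ on }(-\infty,a_0),\qquad \tau_{cY}-\tau_X\le0\ \text{ on }(a_0,\infty). \tag{2.3}$$

*Then $S_X\preceq S_Y$.*

**Proof of Theorem 2.1.** For the upper bound in (i), take $Y=Z$ and $a_0=0$. Here $\tau_{cZ}$ is an atom at 0, $\tau_X$ is carried by $[0,\infty)$, and $S_Z=Z$.

For the lower bounds, apply the proposition to the pair $(\chi^2_m,X)$. The measure of $\chi_m^2$ has density $ma/2$ on $(0,2)$. Suppose that the largest coefficient $\alpha_1$ of $X$ is positive and occurs at least $m$ times. Then $\tau_{cX}\ge(ma/2)\,da$ on $(0,2c\alpha_1)$, and $\tau_{cX}$ vanishes on $(2c\alpha_1,\infty)$. So $a_0=2c\alpha_1$ satisfies (2.3). If no $\alpha_k$ is positive, take $a_0=0$. The upper bound in (ii) is the lower bound for $-X$.

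In (iii), $\tau_{cY}-\tau_X$ has density

$$\frac a2\sum_k\big[1\{a<2c\beta_k\}-1\{a<2\alpha_k\}\big],\qquad a>0.$$

The indices with $\alpha_k\ge c\beta_k$ form an initial segment $\{1,\dots,j\}$. If it is empty, the density is non-negative and any large $a_0$ will do. Otherwise take $a_0=2c\beta_j$. The terms with $k\le j$ are non-positive and vanish below $a_0$, while the others are non-negative and vanish above $a_0$. ∎

It remains to prove the proposition.

### 2.1. Tail probabilities as mean angles

We write a tail probability as the average of an angle (Lemma 2.4), express $r$ at the same point of the complex plane (Lemma 2.5), and then compare angles.

Formulas like Lemma 2.4 are classical for stable laws (Kanter (1975)). The underlying curve is, after inversion, the path of steepest descent, which Kwaśnicki (2019) studies for Lévy processes with completely monotone jumps. Kuznetsov (2018) links one-sided laws of this class to free convolution. Pointwise comparison along such paths was used by Tang (2024) to bound the density at the mean of a weighted sum of exponentials. The step that brings in the Chernoff exponent, and so reaches every $x$, is Lemma 2.5.

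In this subsection all quadratic polynomials are centered. Write $\tau=\tau_X$, let $\mathbb C_+$ be the open upper half-plane, and for $u>0$ set

$$G(w)=\int\frac{\tau(da)}{w-a},\qquad U(w)=\int\frac{\tau(da)}{|w-a|^2},\qquad H_u(w)=uw+G(w).$$

By (2.2), $K(t)=tG(1/t)$. The following result is Lemma 4 of Biane (1997), applied to the probability measure $\tau/\tau(\mathbb R)$ with variance parameter $\tau(\mathbb R)/u$.

**Lemma 2.3.** (Biane) *$H_u$ maps $\Omega_u=\{w\in\mathbb C_+:U(w)<u\}$ conformally onto $\mathbb C_+$, and extends to a homeomorphism of $\overline{\Omega}_u$ onto $\mathbb C_+\cup\mathbb R$.*

Let $\omega_u$ be the inverse map. For our measures $U=\infty$ on the support of $\tau$, whereas $U\le u$ on $\overline\Omega_u$ by Fatou's lemma. So $\overline\Omega_u$ avoids the support, and in particular $\omega_u\ne0$. The angle

$$\psi(x,u)=\arg\omega_u(x)\in[0,\pi],\qquad x\in\mathbb R,$$

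is therefore continuous in $x$. It is jointly measurable, being the limit as $\delta\downarrow0$ of the continuous functions $\arg\omega_u(x+i\delta)$. Since $U$ is strictly decreasing in $\operatorname{Im}w$, the non-real boundary points of $\Omega_u$ are exactly the solutions of $U(w)=u$ in $\mathbb C_+$.

**Lemma 2.4.** *For each $u$, $\psi(x,u)=\pi$ near $x=-\infty$ and $\psi(x,u)=0$ near $x=+\infty$. For all $x$,*

$$P(X>x)=\frac1\pi\int_0^\infty\psi(x,u)e^{-u}\,du. \tag{2.4}$$

**Proof.** Let $\tau$ be supported in $[-A,A]$, and choose $L>A+(\tau(\mathbb R)/u)^{1/2}$, so that $U(w)<u$ for $|w|\ge L$. For real $w$ in this range $H_u'=u-U>0$. Thus $\psi=\pi$ for $x\le x_-=H_u(-L)$, and $\psi=0$ for $x\ge x_+=H_u(L)$.

Fix $t>0$. Apply Cauchy's theorem to $te^{t\zeta}\log\omega_u(\zeta)$, on the contour formed by $[x_-,x_+]$ and the image under $H_u$ of the upper half of the circle $|w|=L$. Integrate by parts on the second piece and take imaginary parts, to get

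$$\int_{x_-}^{x_+}te^{tx}\psi(x,u)\,dx+\pi e^{tx_-}=\operatorname{Re}\int_0^\pi\exp\{tH_u(Le^{i\vartheta})\}\,d\vartheta.$$

Equivalently,

$$\frac1\pi\int_{\mathbb R}te^{tx}\psi(x,u)\,dx=\frac1{2\pi i}\oint e^{tuw+tG(w)}\,\frac{dw}w.$$

The circle may now be given any radius $L_0>A$, independent of $u$. For $0<t<1/L_0$, integrate against $e^{-u}du$. The right side becomes

$$\frac1{2\pi i}\oint\frac{e^{tG(w)}}{w(1-tw)}\,dw=e^{tG(1/t)}=e^{K(t)}=\int_{\mathbb R}te^{tx}P(X>x)\,dx,$$

because the integrand is $O(|w|^{-2})$ at infinity and its only singularity outside the circle is the pole at $1/t$. Uniqueness of Laplace transforms gives (2.4) for almost all $x$, and both sides are continuous. ∎

For $w\in\mathbb C_+$ and a compactly supported probability measure $\mu$, put

$$J_\mu(t)=1-|1-tw|^2\int\frac{\mu(da)}{1-ta}$$

if $ta<1$ on the support of $\mu$, and $J_\mu(t)=-\infty$ otherwise. Since $J_\mu(0)=0$ and $J_\mu\le1$, we may define

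$$\Lambda_w(\mu)=\Big[\sup_{t\ge0}J_\mu(t)\Big]^{1/2}-\Big[\sup_{t\le0}J_\mu(t)\Big]^{1/2}\in[-1,1].$$

**Lemma 2.5.** *Let $w=\omega_u(x)$.*

(i) *If $w$ is real, then $r(x)$ has the sign of $w$, and $r^2(x)\ge2u$.*

(ii) *If $w$ is not real, then $\mu(da)=\tau(da)/(u|w-a|^2)$ is a probability measure, and*

$$r(x)=\sqrt{2u}\,\Lambda_w(\mu). \tag{2.5}$$

(iii) *For any $w\in\mathbb C_+$, $\mu'\preceq\mu$ implies $\Lambda_w(\mu')\ge\Lambda_w(\mu)$.*

**Proof.** (i) The point $w$ lies outside the support of $\tau$, which is an interval containing 0. So $t=1/w$ lies in the domain of $K$, and $tx-K(t)=tH_u(w)-tG(w)=u$. As $K\ge0$, also $tx>0$.

(ii) Here $u=U(w)$, so $\mu$ has mass one. Taking real parts in $x=H_u(w)$ gives $x=u\int(2\operatorname{Re}w-a)\,\mu(da)$. Integrate the algebraic identity

$$1-t(2\operatorname{Re}w-a)+\frac{t^2|w-a|^2}{1-ta}=\frac{|1-tw|^2}{1-ta}$$

against $u\mu$. By (2.2) the result is $tx-K(t)=uJ_\mu(t)$. The supremum of this function over the half-line where $tx\le0$ is zero, and (2.5) follows.

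(iii) Let $t>0$, with $J_\mu(t)$ finite. The support of $\mu'$ extends no further to the right than that of $\mu$, and $1/(1-ta)$ increases on $a<1/t$. Hence $J_{\mu'}(t)\ge J_\mu(t)$. Now let $t<0$, with $J_{\mu'}(t)$ finite. The support of $\mu$ extends no further to the left than that of $\mu'$, and $1/(1-ta)$ decreases on $a>1/t$. Hence $J_\mu(t)\ge J_{\mu'}(t)$. ∎

**Proof of Proposition 2.2.** The hypothesis and the conclusion are unchanged if $(X,Y)$ is replaced by $(-Y,-X)$, so assume that $Y$ is central.

Fix $\vartheta\in(0,\pi)$ and let $v>0$. A coefficient $\beta\ne0$ of $Y$ contributes

$$\frac12\int_0^{2\beta/v}\frac{a\,da}{|e^{i\vartheta}-a|^2}$$

to $U_Y(ve^{i\vartheta})$, and an atom at 0 contributes a multiple of $v^{-2}$. So $U_Y$ decreases strictly from $\infty$ to 0 along each ray in $\mathbb C_+$, and each ray meets the curve $U_Y=u$ exactly once. It follows that $\psi_Y(\cdot,u)$ takes each value in $(0,\pi)$ just once. As it passes continuously from $\pi$ to 0, it is non-increasing.

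Now fix $s$, and choose $x$ and $y$ with $r_X(x)=r_Y(y)=s$. By (2.4), it suffices to show that

$$\psi_X(x,u)\le\psi_Y(y,u)\qquad\text{for }2u\ne s^2. \tag{2.6}$$

If $2u<s^2$, Lemma 2.5 shows that both boundary points are real and have the sign of $s$. The two angles then agree.

If $2u>s^2$, the boundary point $w$ belonging to $X$ is not real. Replacing $(Y,y)$ by $(cY,cy)$ changes neither $r_Y(y)$ nor $\psi_Y(y,u)$, while $U_{cY}(w)=U_Y(w/c)$. We may therefore rescale so that $U_Y(w)=u$. Then $w$ is also a boundary point for $Y$, belonging to some $y'\in\mathbb R$, and $\psi_Y(y',u)=\psi_X(x,u)$.

The probability measures $\mu_X$ and $\mu_Y$ of Lemma 2.5(ii) are obtained by multiplying $\tau_X$ and $\tau_Y$ by the same positive function. Their difference thus has the sign pattern (2.3), which forces $\mu_Y\preceq\mu_X$. Consequently

$$r_Y(y')=\sqrt{2u}\,\Lambda_w(\mu_Y)\ \ge\ \sqrt{2u}\,\Lambda_w(\mu_X)=s.$$

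So $y'\ge y$, and (2.6) follows from the monotonicity of $\psi_Y$. ∎

## 3. Bounds for Normal Scores and Consequences

For $x$ interior to the support of $X$, the error made in treating $r(x)$ as a normal score is

$$D_X(x)=\Phi^{-1}\{P(X\le x)\}-r(x).$$

Theorem 2.1 reduces the task of bounding $D_X$ to the balanced central case. The facts needed about that case are proved in the appendix.

**Lemma 3.1.** *For $X\sim\chi_m^2$, $D_X\le3/(5\sqrt m)$. For $X\sim\chi^2_1$ and $|r(x)|\ge2$, $D_X(x)\le C|r(x)|^{-1}\log|r(x)|$, with $C$ absolute.*

Define

$$\Delta=\sup_{x>0}\Big[\Phi^{-1}\{2\Phi(\sqrt x)-1\}-\operatorname{sign}(x-1)\sqrt{x-1-\log x}\Big],$$

the supremum of $D_X$ for $\chi_1^2$. The lemma proves that $\Delta\le3/5$. Numerical evaluation gives $\Delta\doteq0.504$, a value that no proof below uses. The next statement is immediate from Theorem 2.1 and Lemma 3.1.

**Corollary 3.2.** *For every quadratic polynomial, $|D_X|\le\Delta$. In case (1.1), $0\le D_X\le\Delta$. None of these bounds can be improved. If the largest weight in (1.1) occurs $m$ times, then also $D_X\le3/(5\sqrt m)$.*

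With equal weights the error is thus $O(d^{-1/2})$, uniformly in $\theta$ and over the whole line. Any fixed amount of imbalance costs exactly one logarithm.

**Theorem 3.3.** (i) *Let $X$ be as in (1.1), with variance $\sigma^2$, and let $\nu=\sigma^2/(2\alpha_1^2)\ge1$. There is an absolute constant $C$ such that*

$$0\le D_X(x)\le C\,\frac{\log(1+\nu)}{\sqrt\nu}\qquad\text{for all }x>0.$$

(ii) *For fixed $\bar\alpha>1$, the supremum of $D_X(x)$ over $x$, $\theta$ and weights in $[1,\bar\alpha]$ is of exact order $d^{-1/2}\log d$ as $d\to\infty$.*

**Proof.** Put $A=2\alpha_1$ and $\kappa=A/\sigma=\sqrt{2/\nu}$. In proving (i) we center $X$, and by Corollary 3.2 we may take $\kappa$ to be small. If $|r|>1/(8\kappa)$, then $S_1\preceq S_X$ and Lemma 3.1 give $D_X\le C\kappa\log(1/\kappa)$. So suppose that $|r|\le1/(8\kappa)$.

1°. *A bound on the angle.* Let $v=\sqrt{2u}\le1/(4\kappa)$, and suppose that $w=\omega_u(x)$ is not real. In (2.5) we have $\mu\preceq\delta_A$. The concave function $J_{\delta_A}$ is largest where $1-tA=|w-A|/|w|$, and substitution gives

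$$\Lambda_w(\delta_A)=\frac{|w|-|w-A|}{A}.$$

From $u=U(w)\ge\sigma^2/\{2(|w|+A)^2\}$ we get $|w|-A\ge A/(2\kappa v)$. Also $|w-A|^2=(|w|-A\cos\psi)^2+A^2\sin^2\psi$, so

$$|w-A|\le|w|-A\cos\psi+\frac{A^2\sin^2\psi}{2(|w|-A)}.$$

Lemma 2.5 now yields

$$r\ge f(\psi),\qquad\text{where } f(\vartheta)=v\cos\vartheta-\kappa v^2\sin^2\vartheta.$$

By Lemma 2.5(i) this also holds when $\psi=0$. Since $f$ decreases on $[0,\pi]$, any $\vartheta\in(0,\pi)$ with $f(\vartheta)>r$ satisfies $\vartheta<\psi$. That conclusion is trivial when $\psi=\pi$.

2°. *Averaging.* The point $(Z_1,|Z_2|)$ has polar coordinates $(\sqrt{2\xi},\Theta)$, where $\xi$ is standard exponential and $\Theta$ is independent and uniform on $(0,\pi)$. Formula (2.4) says that $P(X>x)=P\{\Theta<\psi(x,\xi)\}$. By 1°,

$$P(X\le x)\le P(Z_1\le r+\kappa Z_2^2)+e^{-1/(32\kappa^2)}.$$

The first term is at most

$$\Phi(r)+\kappa\phi(r)E\big[Z^2e^{\kappa|r|Z^2}\big]\le\Phi(r)+(4/3)^{3/2}\kappa\phi(r).$$

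The second is at most $\sqrt{2\pi}\,\phi(r)e^{-3/(128\kappa^2)}$. So $P(X\le x)\le\Phi(r)+2\kappa\phi(r)$ for small $\kappa$. On the other hand,

$$\Phi(r+4\kappa)-\Phi(r)\ge4\kappa\phi(r)e^{-1/2-8\kappa^2}\ge2\kappa\phi(r).$$

Hence $D_X\le4\kappa$. This proves (i), and also the upper bound in (ii), since $\nu\ge d/\bar\alpha^2$.

3°. *The logarithm is needed.* Let $n=d-1\ge2$ and $X=\bar\alpha Z_0^2+W$, with $W\sim\chi_n^2$ independent of $Z_0$. Constants may now depend on $\bar\alpha$. Tilt by $t=(1-1/n)/(2\bar\alpha)$. The tilted law of $X$ is that of $n\bar\alpha Z_0^2+bW$, where $b=(1-2t)^{-1}\le\bar\alpha/(\bar\alpha-1)$. Take $x=n(\bar\alpha+b)$, the tilted mean. Then $r>0$, $r^2/2\le tx\le Cn$, and

$$P(X>x)=e^{-r^2/2}E_t\big[e^{-t(X-x)};\,X>x\big].$$

By Chebyshev's inequality, $bW\le nb+n\bar\alpha/2$ except with probability $O(1/n)$. Given such a value of $W$, the tilted density of $X$ on $(x,\infty)$ is at most $1/(n\bar\alpha)$. So $P(X>x)\le Cn^{-1}e^{-r^2/2}$.

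Since $\tilde\Phi(z)\ge\phi(z)/(1+z)$ for $z\ge0$, and $0\le D_X\le3/5$, we also have

$$P(X>x)=\tilde\Phi(r+D_X)\ge cn^{-1/2}e^{-r^2/2-rD_X}.$$

Thus $rD_X\ge\frac12\log n-C$, and (ii) follows. ∎

The signed root can be removed from the statements, leaving a direct comparison with a shifted and scaled non-central χ² on one degree of freedom.

**Corollary 3.4.** *Let $X$ be as in (1.1), with variance $\sigma^2$. Then*

$$\sigma(Z-\Delta)\ \preceq\ X-EX\ \preceq\ \sigma Z+\alpha_1Z^2,$$

*and for $s>-\sigma/(2\alpha_1)$,*

$$P(X-EX>\sigma s+\alpha_1s^2)\le\tilde\Phi(s). \tag{3.1}$$

For $\theta=0$ and $s>0$, (3.1) is the upper tail inequality of Laurent and Massart (2000, Lemma 1), with $e^{-s^2/2}$ replaced by the exact normal tail.

**Proof.** Center $X$, and set $A=2\alpha_1$, $g(s)=\sigma s+\alpha_1s^2$ and $K_0(t)=\sigma^2t^2/\{2(1-At)\}$. By (2.2),

$$\sigma^2t^2/2\le K(t)\le K_0(t)\qquad\text{for }0\le t<1/A,$$

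and both inequalities are reversed for $t\le0$. The comparison with $\sigma^2t^2/2$ gives $r(x)\le x/\sigma$, so that $X\ge\sigma S_X\succeq\sigma(Z-\Delta)$.

For $s>-\sigma/A$, the function $tg(s)-K_0(t)$ has maximum $s^2/2$, attained at $t=s/(\sigma+As)$. The comparison with $K_0$ therefore gives $r(g(s))\ge s$, and (3.1) follows from (1.3). Finally, $\tilde\Phi(s)\le P\{g(Z)>g(s)\}$, and $g(s)$ ranges over all values above the minimum of $g$. ∎

## 4. Illustration: thresholding with arbitrary weights

The threshold estimate of $\rho_\alpha$ studied by Johnstone (2001) is $\hat\rho=(R_\alpha-t)_+$, where $R_\alpha=\sum\alpha_k(y_k^2-1)$. We keep unit noise variance, the general case following by rescaling. Let

$$\sigma_0^2=2\sum\alpha_k^2,\qquad\sigma^2=\sigma_0^2+4\sum\alpha_k^2\theta_k^2,\qquad\nu_0=\sum\alpha_k^2/\alpha_1^2.$$

For $\lambda>0$, set

$$t_\lambda=\sigma_0\lambda+\alpha_1\lambda^2,\qquad \eta^2=\frac{2\phi(\lambda)}{\lambda^3}\Big(\sigma_0+2\alpha_1\lambda+\frac{4\alpha_1}\lambda\Big)^2.$$

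**Theorem 4.1.** *Let $\hat\rho=(R_\alpha-t_\lambda)_+$. When $\theta=0$, $P(\hat\rho>0)\le\tilde\Phi(\lambda)$. For all $d$, $\alpha$ and $\theta$,*

$$E(\hat\rho-\rho_\alpha)^2\le\min\Big\{\rho_\alpha^2+\big(\eta+\rho_\alpha/\sqrt{\nu_0}\big)^2,\ \ \sigma^2+t_\lambda^2\Big\}. \tag{4.1}$$

Corollary 3.3 of Johnstone (2001) has a similar form, but carries a factor $\gamma\bar\alpha^2$, where $\gamma$ is his comparison constant. No such factor appears in (4.1), and the smallest weight plays no special role. If $\lambda\to\infty$ with $\lambda^2=o(\nu_0)$, the bound at zero is $\eta^2\sim2\sigma_0^2\phi(\lambda)/\lambda^3$. This agrees, constant included, with the risk $\sigma_0^2E(Z-\lambda)_+^2$ in the Gaussian shift problem.

**Proof.** The first claim is (3.1). With $V=X-EX$ we have $\hat\rho-\rho_\alpha=\max(V-t_\lambda,-\rho_\alpha)$.

1°. *Variance bound.* The error is at most $|V-t_\lambda|$ in absolute value, and $E(V-t_\lambda)^2=\sigma^2+t_\lambda^2$.

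2°. *Bias bound.* The squared error is also at most $\rho_\alpha^2+(V-t_\lambda)_+^2$. By (3.1), $V\preceq\sigma Z_++\alpha_1Z_+^2$. So, in $L_2$ norm,

$$\|(V-t_\lambda)_+\|\le\|(\sigma_0Z_++\alpha_1Z_+^2-t_\lambda)_+\|+(\sigma-\sigma_0)\|Z_+\|.$$

Here $\sigma-\sigma_0\le2\alpha_1\rho_\alpha/\sigma_0$ and $\|Z_+\|=2^{-1/2}$, so the last term is at most $\rho_\alpha/\sqrt{\nu_0}$. With $B=\sigma_0+2\alpha_1\lambda$, the square of the first term on the right is

$$\int_0^\infty v^2(B+\alpha_1v)^2\phi(\lambda+v)\,dv\le\phi(\lambda)\Big(\frac{2B^2}{\lambda^3}+\frac{12B\alpha_1}{\lambda^4}+\frac{24\alpha_1^2}{\lambda^5}\Big)\le\eta^2.\qquad∎$$

**Remarks.** 1. A smaller threshold is obtained by solving $r(EX+t)=\lambda$ under $\theta=0$. By Corollary 3.2, the chance of a non-zero estimate at $\theta=0$ then lies between $\tilde\Phi(\lambda+\Delta)$ and $\tilde\Phi(\lambda)$.

2. At the single point $r=0$, Theorem 2.1 says that $\chi_1^2$ is the most asymmetric about its mean, with $P(X\ge EX)\ge2\tilde\Phi(1)\doteq0.317$. This is the extremal law suggested in Section 2.1 of Johnstone (2001), although the value printed there differs.

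3. Signed weights cover ratios of quadratic forms, and also Gaussian log-likelihood ratios. Let $p_0\ne p_1$ be Gaussian densities on $\mathbb R^d$, and for $0<t<1$ let $p_t\propto p_0^{1-t}p_1^t$. Consider the test that rejects $p_0$ when $\log(p_1/p_0)$ exceeds its mean under $p_t$. The Chernoff exponent of this cutoff under $p_i$ is the Kullback–Leibler divergence $KL(p_t,p_i)$. By Corollary 3.2, the error probabilities $e_0$ and $e_1$ satisfy

$$\big|\tilde\Phi^{-1}(e_i)-\sqrt{2KL(p_t,p_i)}\big|\le\Delta,\qquad i=0,1,$$

whatever the dimension, means and covariances.

4. Section 2 does not require integer degrees of freedom. Replacing $Z_k^2$ by a gamma variable only multiplies the corresponding density in $\tau_X$ by a positive constant. So $S_X\preceq Z$ for every finite sum of independent gamma variables, with arbitrary shapes and scales.

## Appendix

**Proof of Lemma 3.1.** Let $y=\chi^2_m/m-1$ and $z=\operatorname{sign}(y)\{y-\log(1+y)\}^{1/2}$, so that $S_m=\sqrt m\,z$. Then $y$ is a smooth increasing function of $z\in\mathbb R$, with $yy'=2z(1+y)$. The density of $z$ is proportional to $e^{-mz^2/2}p(z)$, where $p=2z/y>0$ and $p(0)=\sqrt2$.

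Put $h=-p'/p$. We show that $h<3/5$. The likelihood ratio of $S_m$ to $Z-3/(5\sqrt m)$, which is proportional to $e^{3z/5}p(z)$, is then increasing, and the first claim follows.

Equating the two expressions $y'=2(1+zh)/p$ and $y'=p+2z$ gives

$$z(p-h)=1-p^2/2. \tag{A.1}$$

Now $y^2/2-y+\log(1+y)$ has the sign of $y$, so the right side of (A.1) has the sign of $z$. Hence $p>h$ for $z\ne0$. Differentiation of (A.1) yields

$$zh'=p-h-hp^2-zhp.$$

In particular $h(0)=\sqrt2/3<3/5$. Multiply by $p-h$ and use (A.1) again:

$$(p-h)\,zh'=(1+p^2)h^2-(3p+p^3/2)h+p^2. \tag{A.2}$$

Suppose that $h$ takes the value $3/5$, and consider such a point nearest to 0. There $zh'\ge0$ and $p>3/5$. The right side of (A.2) equals

$$Q(p)=0.36-1.8p+1.36p^2-0.3p^3.$$

But $Q$ is convex on $[0.6,1.5]$ and negative at both ends, while for $p\ge1.5$,

$$Q(p)/p\le0.24-1.8+1.36^2/1.2<0.$$

This contradicts (A.2).

For the second claim take $m=1$. As $D_X$ is bounded, only large $|r|$ need be considered. In the upper tail, $P(X>x)=2\tilde\Phi(\sqrt x)\ge\tilde\Phi(\sqrt x)$, so

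$$D_X(x)\le\sqrt x-r=\frac{1+\log x}{\sqrt x+r},$$

and $x\sim r^2$. In the lower tail, put $\delta=2|r|^{-1}\log|r|$. For large $|r|$,

$$\Phi(r+\delta)\ge\frac{\phi(r)\,r^2e^{-\delta^2/2}}{1+|r|}\ge e^{-r^2/2}\ge P(X\le x),$$

the last step being Chernoff's bound. Hence $D_X(x)\le\delta$. ∎
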